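# Two measurement bases are informationally complete on a constant fraction of pure states in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two measurement bases supply as many independent probabilities as a pure state has parameters, yet they never determine all pure states. Feng *et al.* asked for the largest set of states within which two bases suffice, and proposed the algebraic states, which have measure zero. Counting solutions only guarantees a measure that is exponentially small in the dimension $d$. We prove that, for a suitable pair of bases and exact probabilities, there is such a set whose Haar measure is at least a positive constant independent of $d$. More generally, suitable bases and $O(\log(1/\epsilon))$ further bits specify each state exactly within a set of measure $1-\epsilon$. A Haar-random pair of bases needs $\Omega(d)$ bits. We also show that, on any fixed number $n\ge2$ of qubits, two bases implemented exactly by Clifford+T circuits distinguish the output of a random Clifford+T circuit from every other Clifford+T state, with probability tending to one as the circuit grows. Our constant is small, the bases come from a probabilistic argument, and no sample or gate efficiency is claimed.

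---

How much of a pure quantum state is fixed by two measurements? Pauli raised this question for position and momentum [1], and Peres considered its analogue for two bases in dimension $d$ [2]. The parameter count is exactly balanced, with $2d-2$ unknowns and $2d-2$ independent probabilities. Nevertheless, Flammia *et al.* showed that two bases cannot determine almost every pure state [3] (see also [4]). Four bases determine all pure states [5,6], and four are necessary for $d=3$ and $d\ge5$ [7]. Zambrano *et al.* use $2d$ projectors to reduce the problem to $2^{d-1}$ candidates, and a third basis to choose among them [8].

Feng *et al.* [9] kept two bases and restricted the states instead. Using transcendental phases, they constructed two bases that separate all pure states with algebraic amplitudes. They asked for the largest set on which two bases suffice, and suggested that the algebraic states are the answer. Xiao and Zhou later showed that a single probability already separates the algebraic states, and that any countable set can be separated in this way [10]. Countable sets therefore reveal little about the power of two bases. The question remains how much of the *volume* of state space they can resolve.

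In this work we answer that question up to a constant factor. In every dimension, some pair of bases is informationally complete on a set whose Haar measure exceeds an absolute positive constant. We do not try to make the measurement equations have few solutions. We arrange that the true state is usually among the few *most probable* solutions, by building an error-correcting code into the second basis.

Two further results complete the picture. For a Haar-random pair of bases the largest set is exponentially small, so the design matters. And the two-basis guarantee of Ref. [9] for Clifford+T states survives, for almost all such states, when the measurement must itself be a Clifford+T circuit and transcendental phases are unavailable.

## I. The Pauli problem

**Motivation.—** Write a pure state as
$$|\psi\rangle=\sum_{j=0}^{d-1}r_je^{i\varphi_j}|j\rangle,\qquad r_j\ge0,\quad\varphi_0=0 .$$
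Let $\mathbb P$ be the set of pure states and $\mu$ its Haar probability measure. Under $\mu$, the vector $(r_j^2)$ is uniform on the simplex, and $\varphi_1,\dots,\varphi_{d-1}$ are uniform and independent of it and of each other. Without loss of generality the two bases are $\{|j\rangle\}$ and $\{U^\dagger|j\rangle\}$ for a unitary $U$. They give the distributions
$$P_j=r_j^2,\qquad Q_j=|\langle j|U|\psi\rangle|^2 .$$

Typically several states share the same $(\mathbf P,\mathbf Q)$, but they are not equally likely. Given the data, the probability of a solution is inversely proportional to the absolute Jacobian determinant of $\varphi\mapsto\mathbf Q$ at that solution. One solution can therefore outweigh exponentially many others.

**Information completeness on a set.—** As in Ref. [9], the two bases are *informationally complete with respect to* $S\subseteq\mathbb P$ if distinct states of $S$ have distinct data $(\mathbf P,\mathbf Q)$. States outside $S$ may reproduce the data of a state in $S$.

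**Problem 1.** *Let $\alpha_d$ be the supremum of $\mu(S)$ over all $U$ and all measurable $S$ with respect to which the two bases are informationally complete. How does $\alpha_d$ scale with $d$?*

Equivalently, $\alpha_d$ is the best probability of recovering a Haar-random state exactly from two outcome distributions. For a qubit, reflection in a plane containing both measurement axes preserves the data, and $\alpha_2=1/2$. A scheme that leaves at most $M$ candidates gives $\alpha_d\ge1/M$. With $M=2^{d-1}$, this bound decays doubly exponentially in the number of qubits.

## II. Two measurement bases scheme and its information completeness

**Scheme.—** Let $b$ be a large absolute constant, fixed in Methods. Put $B_0=\{0\}$ and divide $1,\dots,d-1$ into consecutive blocks $B_1,\dots,B_m$. Each has $b$ elements, except that $B_m$ may have fewer. For $j\in B_h$ and $k\in B_{h-1}$, draw independent standard complex Gaussians $g_{jk}$, with $\mathbb E|g_{jk}|^2=1$. For small $\eta>0$, define the second basis by
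$$U_\eta=e^{-iH_\eta},\qquad H_\eta=\sum_{h=1}^m\eta^h\sum_{j\in B_h}\sum_{k\in B_{h-1}}\big(g_{jk}|j\rangle\langle k|+\mathrm{h.c.}\big).\tag{1}$$
The coefficients are drawn once and do not depend on the state.

Let $R_h^2=\sum_{k\in B_h}r_k^2$. For $j\in B_h$ with $h\ge1$, define $w_j$ and the real numbers $x_j,y_j$ by
$$w_j=\frac1{R_{h-1}}\sum_{k\in B_{h-1}}g_{jk}r_ke^{i\varphi_k},\qquad x_j+iy_j=e^{-i\varphi_j}w_j .\tag{2}$$
We show in Appendix A that
$$Q_j-P_j=2\eta^h\,r_jR_{h-1}\,y_j+O(\eta^{h+1}).\tag{3}$$
As $\eta\to0$, the data thus reduce to the moduli $r_j$ and the numbers $y_j$. Once block $B_{h-1}$ is known, $y_j$ leaves two choices for $\varphi_j$, one for each sign of $x_j$.

**Information completeness on a constant fraction.—** Our main result is the following.

**Theorem 1** (Two bases suffice on a constant fraction of pure states). *There is an absolute constant $C$ with the following property. For every $d\ge2$ and $0<\epsilon\le1/2$, there are a nonempty open set $\mathcal U$ of unitaries and disjoint compact sets $S_1,\dots,S_L\subset\mathbb P$ with*
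$$L\le\epsilon^{-C},\qquad\mu(S_1\cup\dots\cup S_L)\ge1-\epsilon,$$
*such that for every $U\in\mathcal U$ the two bases are informationally complete with respect to each $S_l$. On each $S_l$ the state is a Lipschitz function of $(\mathbf P,\mathbf Q)$, with a constant depending on $d$, $\epsilon$ and $U$. In particular,*
$$\inf_{d\ge2}\alpha_d\ge2^{-C-1}>0 .$$

The label $l$ is all the information that the two bases miss. It takes $O(\log(1/\epsilon))$ bits, whatever the dimension.

**Sketch of the proof.—** Solving for the phases block by block produces a tree of candidates. The Jacobian is triangular, with $\partial y_j/\partial\varphi_j=-x_j$, so a candidate has posterior weight proportional to $\prod_j|x_j|^{-1}$.

Along the true path the $x_j$ are independent Gaussians of variance $1/2$. Its weight therefore grows by a typical factor $2e^{\gamma/2}\approx2.669$ per coordinate, where $\gamma$ is Euler's constant.

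One wrong sign changes every $w_j$ in the next block, and the error keeps propagating. We show that the expected *total* weight of all descendants of a wrong choice grows per coordinate by at most about $\sqrt{2\pi}\approx2.507$. The true path wins because
$$\pi/2<e^{\gamma}.$$
Only errors near the end of the chain escape detection, and these account for the label $l$.

The difficulty is that a false path can stay close to the true one, where it matches the data much more easily. Lemma 2 shows that, at exponential order, this advantage is offset by the small volume of nearby paths. The overall strategy is modelled on the random-coding analysis of tree codes [12].

**Random bases.—** In the four-basis problem a generic choice is already optimal for large $d$ [5,7]. For two bases, a random choice is exponentially worse than ours.

**Theorem 2** (Random pairs miss linearly many bits). *There are absolute constants $C,c>0$ such that a Haar-random $U$ has the following property with probability at least $1-Ce^{-cd}$. If the two bases are informationally complete with respect to each of the measurable sets $S_1,\dots,S_L$, then*
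$$\mu(S_1\cup\dots\cup S_L)\le Ce^{-cd}+Le^{-d/4}.$$

**Theoretical guarantee for Clifford+T states.—** The second basis of Ref. [9] is transcendental, so a finite Clifford+T circuit cannot implement it exactly. For almost all Clifford+T states, transcendence turns out to be unnecessary.

Let $d=2^n$. A *Clifford+T state* is the output of a finite Clifford+T circuit on $|0\rangle^{\otimes n}$. In a *random circuit of length $M$*, each gate is chosen independently and uniformly from the identity, the gates $H,T,T^{-1}$ on any qubit, and CNOT on any ordered pair of qubits.

**Theorem 3** (Two Clifford+T bases for almost all Clifford+T states). *Fix $n\ge2$. Let $U$ be a unitary with algebraic entries such that*

*(i) every square submatrix of $U$ is nonsingular, and*

*(ii) some product $U_{jk}U_{j'k'}\overline{U_{jk'}U_{j'k}}$ is not real.*

*Then the probability that the output of a random circuit of length $M$ shares its data $(\mathbf P,\mathbf Q)$ with a different Clifford+T state tends to zero as $M\to\infty$. The set $\mathcal U$ of Theorem 1 contains, up to a global phase, a Clifford+T circuit satisfying (i) and (ii).*

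The competing state may have any circuit depth. The reason is arithmetic: no other solution is a rational function of the true state, so the other solutions rarely have entries in the same number field.

**Understanding other works within this framework.—** Table I compares the sets on which the different schemes succeed.

| Work | Measurements | Set of states | Haar measure |
|---|---|---|---|
| Refs. [5,6] | 4 bases | all pure states | $1$ |
| Zambrano *et al.* [8] | 3 bases | all but a null set | $1$ |
| Flammia *et al.* [3] | any 2 bases | any | less than $1$ |
| Feng *et al.* [9] | 2 bases | algebraic states | $0$ |
| Xiao and Zhou [10] | 1 projector | algebraic states | $0$ |
| Theorem 2 | 2 random bases | any | $e^{-\Omega(d)}$, with high probability |
| Theorem 1 | 2 designed bases | a compact set | at least a positive constant |

*Table I. Sets with respect to which a few measurements are informationally complete.*

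In infinite dimensions, Liehr *et al.* recently constructed two measurement settings that determine every pure state of a separable $L^2$ space over a non-atomic configuration space [11]. They also use a hierarchy of ever weaker couplings. As they prove, their conclusion fails in the presence of atoms, and hence in finite dimensions.

## III. Discussions

The largest set on which two bases suffice has measure of order one, uniformly in the dimension. It can be taken compact, with a Lipschitz reconstruction map. For fixed $d$, the state in this set that best fits the observed frequencies therefore has expected error $O(N^{-1/2})$ after $N$ shots, uniformly over the set. A dense set such as the algebraic states admits no uniform guarantee of this kind, because its closure contains indistinguishable states.

Our results concern information completeness, and they have clear limits. The constant in Theorem 1 is very small and has not been optimised. The couplings in Eq. (1) decrease exponentially along the chain, so this scheme needs an enormous number of shots. We do not bound the size of the measurement circuit or the rate of convergence in Theorem 3. We also leave open whether $\alpha_d$ can approach one.

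## Methods

Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change from line to line.

### Overlap of two candidates

Let $b\ge3$. Let $(p_1,\dots,p_b)$ be uniform on the probability simplex, and let $\chi_1,\dots,\chi_b$ be uniform angles, independent of it and of each other. Put
$$t'=1-\Big|\sum_jp_je^{i\chi_j}\Big|^2,\qquad\nu=\frac{b-1}4 .$$
The law of $t'$ is classical. It is that of Mauchly's sphericity statistic [13].

**Lemma 1.** *For $0\le\tau\le1$, we have $\Pr(t'\le\tau)=\tau^{2\nu}$.*

*Proof.* Let $z=a+ia'$ be a standard Gaussian vector in $\mathbb C^b$. We may take $p_j=|z_j|^2/\|z\|^2$ and $\chi_j=2\arg z_j$. Then
$$t'=1-\frac{|\sum_jz_j^2|^2}{\|z\|^4}=4\beta(1-\beta)\sin^2\omega,$$
where $\beta=\|a\|^2/\|z\|^2$ and $\omega$ is the angle between $a$ and $a'$. The factors $\sin^2\omega$ and $4\beta(1-\beta)$ are independent, with laws $\mathrm{Beta}(\frac{b-1}2,\frac12)$ and $\mathrm{Beta}(\frac b2,\frac12)$. Their product has law $\mathrm{Beta}(\frac{b-1}2,1)$. ∎

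The next estimate is the central one. Its prefactor is linear in $b$, whereas an uncontrolled exponential prefactor would destroy the argument.

**Lemma 2.** *There is an absolute constant $C_1$ such that the following holds for all $b\ge3$ and all complex $\kappa$ with $t=1-|\kappa|^2>0$. If $f(\chi)=(1-\mathrm{Re}\,\kappa e^{-i\chi})^{-1/2}$, then*
$$\mathbb E\Big[t'^{-\nu}\prod_{j=1}^bf(\chi_j)\Big]\le C_1b\,t^{-\nu}.$$

*Proof.* A common rotation of the angles leaves $t'$ unchanged, so we may assume $\kappa\ge0$. For $|\chi|\le\pi$,
$$1-\kappa\cos\chi\ge\max\{t/2,\ \chi^2/\pi^2\}.$$
For norms taken with respect to the uniform probability measure, it follows that
$$\|f\|_u\le D_u\,t^{-(1-1/u)/2}\qquad(1<u\le\infty),\tag{4}$$
where $D_u$ depends only on $u$. Moreover we can take $D_2=1$, since the mean of $(1-\kappa\cos\chi)^{-1}$ is exactly $t^{-1/2}$.

Let $q\in\{1,2,4\}$, and define $u,v$ by $1/u=1-1/q$ and $1/v=1-1/(2q)$. Write $K=\prod_jf(\chi_j)$ and fix $\tau>0$. By rotation invariance,
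$$G=\Pr(t'\le\tau\mid\chi_1,\chi_2)^{1/q}$$
depends only on $\chi_1-\chi_2$. Lemma 1 gives $\|G\|_q\le\tau^{2\nu/q}$.

Apply Hölder's inequality first in all variables other than $\chi_1,\chi_2$, and then in $\chi_1-\chi_2$. Since $f$ is even and $1+1/u=2/v$, Young's convolution inequality gives
$$\mathbb E[K\mathbf 1_{t'\le\tau}]\le\|f\|_u^{b-2}\,\|f*f\|_u\,\|G\|_q\le\|f\|_u^{b-2}\,\|f\|_v^2\,\tau^{2\nu/q}.$$
By Eq. (4), this is at most $CD_u^{b-2}(\tau/t)^{2\nu/q}$.

Now put $\tau=ts^{-1/\nu}$ and $D=\max\{2,D_\infty,D_{4/3}\}$. Taking the best of $q=4,2,1$ for each $s$, we obtain
$$\mathbb E[K(t/t')^\nu]=\int_0^\infty\mathbb E\big[K\mathbf 1_{t'\le ts^{-1/\nu}}\big]ds\le C\int_0^\infty\min\{D^bs^{-1/2},\,s^{-1},\,D^bs^{-2}\}\,ds .$$
Splitting the last integral at $D^{-2b}$ and $D^b$ bounds it by $3+3b\log D$. ∎

From now on we fix $b\ge3$ so large that
$$C_1b\le e^{0.01b}.\tag{5}$$

### Weighted number of solutions

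The following is a one-sided form of the Kac–Rice formula [14].

**Lemma 3.** *Let $\zeta,\zeta'$ be jointly circular standard complex Gaussians with $\mathbb E\,\zeta'\bar\zeta=\kappa$ and $|\kappa|<1$. Write $x'(\chi)+iy'(\chi)=e^{-i\chi}\zeta'$. Almost surely, $x'(\chi)\ne0$ at every solution of $y'(\chi)=\mathrm{Im}\,\zeta$. For every measurable $F\ge0$,*
$$\mathbb E\sum_{\chi:\,y'(\chi)=\mathrm{Im}\,\zeta}\frac{F(\chi)}{|x'(\chi)|}\le\sqrt{2\pi}\int_0^{2\pi}F(\chi)f(\chi)\,\frac{d\chi}{2\pi},$$
*with $f$ as in Lemma 2.*

*Proof.* A solution with $x'=0$ requires $|\zeta'|=|\mathrm{Im}\,\zeta|$, which has probability zero.

The function $\Delta(\chi)=y'(\chi)-\mathrm{Im}\,\zeta$ has derivative $-x'(\chi)$. For fixed $\chi$ it is a centred Gaussian of variance $f(\chi)^{-2}$, so its density is everywhere at most $f(\chi)/\sqrt{2\pi}$.

Suppose first that $F$ is continuous, and let $\Sigma(s)$ be the sum of $F/|x'|$ over the simple roots of $\Delta=s$. For $\phi\ge0$, a change of variables gives
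$$\int\Sigma(s)\phi(s)\,ds=\int F(\chi)\,\phi(\Delta(\chi))\,d\chi .$$
Taking expectations shows that $\mathbb E\Sigma(s)$ obeys the stated bound for almost every $s$. Simple roots persist under small changes of $s$, so $\Sigma(0)\le\liminf_{s\to0}\Sigma(s)$. Fatou's lemma gives the bound at $s=0$.

This is an inequality between finite measures on the circle, so it extends from continuous to measurable $F\ge0$. ∎

### Stability of injectivity

**Lemma 4.** *Let $\Phi:\mathbb P\to\mathbb R^N$ be smooth and let $S$ be compact. Suppose that $\Phi$ is injective on $S$ and has injective differential at every point of $S$. Then every smooth map sufficiently $C^1$-close to $\Phi$ has the same two properties, and its restriction to $S$ has a Lipschitz inverse.*

*Proof.* Injectivity of the differential persists by compactness. If the remaining assertions failed, there would be maps $\Phi_k\to\Phi$ in $C^1$ and distinct $\psi_k,\psi_k'\in S$ with
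$$|\Phi_k(\psi_k)-\Phi_k(\psi_k')|/\mathrm{dist}(\psi_k,\psi_k')\to0 .$$
Pass to convergent subsequences. Distinct limits would have the same image under $\Phi$. Equal limits would give a nonzero tangent vector annihilated by $d\Phi$. Both are excluded. ∎

## Supplementary Information

### Appendix A. Proof of Theorem 1

#### 1. Derivation of the probability distributions

For $j\in B_h$, row $j$ of $H_\eta$ has norm $O(\eta^h)$, while $\|H_\eta\|=O(\eta)$. The terms of order at least two in the exponential therefore contribute $O(\eta^{h+1})$ to that row. Hence
$$\langle j|U_\eta|\psi\rangle=\psi_j-i\eta^h\sum_{k\in B_{h-1}}g_{jk}\psi_k+O(\eta^{h+1}),$$
uniformly in $\psi$, with constants depending on $d$ and $g$. Taking the squared modulus gives Eq. (3).

Let $\Phi_\eta(\psi)$ consist of $\mathbf P$ and the numbers $\eta^{-h}(Q_j-P_j)$ for $j\in B_h$, $h\ge1$. For $\eta>0$, it determines and is determined by $(\mathbf P,\mathbf Q)$ through linear maps. Its components are Hermitian forms whose matrices converge as $\eta\to0$. Thus $\Phi_\eta$ converges in $C^1$ to
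$$\Phi_0(\psi)=\big(\mathbf P,\ (2r_jR_{h-1}y_j)_{j\ge1}\big).$$

Let $\Omega$ be the set of states for which all $r_j,x_j,y_j$ are nonzero. It is open and, for almost every $g$, has full measure. In the coordinates $(P_1,\dots,P_{d-1},\varphi_1,\dots,\varphi_{d-1})$, and omitting the redundant output $P_0$, the differential of $\Phi_0$ is triangular. Its diagonal entries are $1$ and $-2r_jR_{h-1}x_j$, so it is injective on $\Omega$.

#### 2. False candidates lose their weight

In this subsection both $\psi\sim\mu$ and $g$ are random.

An *$\ell$-candidate* is an assignment $\varphi'$ of phases on $B_1\cup\dots\cup B_\ell$ which, with the true moduli and $\varphi'_0=0$, reproduces the true $y_j$ on these blocks. Almost surely all $y_j\ne0$, so each phase has at most two possible values given the preceding block. Define
$$J_\ell(\varphi')=\prod_{j\in B_1\cup\dots\cup B_\ell}|x_j(\varphi')| .$$
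An *$\ell$-rival* is an $\ell$-candidate other than the true one with $J_\ell(\varphi')\le J_\ell(\varphi)$.

**Proposition 1.** *For $1\le a\le\ell\le m-1$, the probability that some $\ell$-rival first differs from $\varphi$ in block $B_a$ is at most $Ce^{-c(\ell-a)}$.*

*Proof.* Put $N=b(\ell-a)$, and let $p_j=r_j^2/R_h^2$ for $j\in B_h$. The vectors $(p_j)_{j\in B_h}$ are uniform on their simplices and independent for different $h$. Equation (2) depends on the moduli only through them.

Let $\mathcal F_h$ be generated by $p_j$, $\varphi_j$ and the rows $g_{j\cdot}$ for $j$ in the blocks up to $B_h$. The $h$-candidates can be indexed by their sign sequences and are $\mathcal F_h$-measurable. For a candidate, put
$$\chi_j=\varphi_j'-\varphi_j,\qquad\kappa_h=\sum_{j\in B_h}p_je^{i\chi_j},\qquad t_h=1-|\kappa_h|^2 .$$

*Step 1: the true path.* Given $\psi$, the numbers $\zeta_j=x_j+iy_j$ are independent standard complex Gaussians. Therefore
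$$\mathbb E\log|x_j|=-\gamma/2-\log2=-0.9817\ldots$$
By Chernoff's bound, outside an event of probability at most $e^{-cN}$,
$$\prod_{j\in B_{a+1}\cup\dots\cup B_\ell}|x_j|^{-1}\ge e^{0.97N}.\tag{6}$$

*Step 2: the first error.* A candidate that first differs in $B_a$ replaces $x_j$ by $-x_j$ on a nonempty set $A\subseteq B_a$. In particular $J_a(\varphi')=J_a(\varphi)$.

Fix $A$. In block $B_a$ we have $e^{i\chi_j}=-\zeta_j/\bar\zeta_j$ for $j\in A$, and $\chi_j=0$ otherwise. Choose $j\in A$ and $k\in B_a\setminus\{j\}$. Then $\chi_j-\chi_k$ is uniform and independent of the weights. Since $t_a$ is the sum of $p_jp_k|e^{i\chi_j}-e^{i\chi_k}|^2$ over all unordered pairs in $B_a$, it is at least the term of the chosen pair. Hence $\mathbb E\,t_a^{-1/4}\le C$, because $b$ is fixed. By Markov's inequality, outside an event of probability at most $Ce^{-0.005N/\nu}$,
$$t_a^{-\nu}\le e^{0.02N}.\tag{7}$$

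*Step 3: its descendants.* For $a\le h\le\ell$, let
$$Y_h=\sum_{\varphi'}t_h(\varphi')^{-\nu}\prod_{j\in B_{a+1}\cup\dots\cup B_h}|x_j(\varphi')|^{-1},$$
where the sum runs over the $h$-candidates that extend the $a$-candidate defined by $A$. Thus $Y_a=t_a^{-\nu}$.

Let $h>a$. Condition on $\mathcal F_{h-1}$ and on the true weights and phases in $B_h$. Fix an $(h-1)$-candidate with $t_{h-1}>0$, and let $w_j'$ be its value of $w_j$. The pairs
$$(e^{-i\varphi_j}w_j,\ e^{-i\varphi_j}w_j'),\qquad j\in B_h,$$
are independent, because they use different rows of $g$. Each satisfies the hypothesis of Lemma 3 with $\kappa=\kappa_{h-1}$.

Apply Lemma 3 to each of the $b$ pairs, and then average over the weights in $B_h$. With Lemma 2 this gives
$$\mathbb E\Big[\sum_{\text{extensions}}t_h^{-\nu}\prod_{j\in B_h}|x_j(\varphi')|^{-1}\,\Big|\,\mathcal F_{h-1}\Big]\le(2\pi)^{b/2}\,C_1b\;t_{h-1}^{-\nu}.$$
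The bound is finite, so almost surely every extension has $t_h>0$ and the argument can be iterated.

Since $\frac12\log2\pi=0.9189\ldots<0.92$, Eq. (5) yields $\mathbb E[Y_h\mid\mathcal F_{h-1}]\le e^{0.93b}Y_{h-1}$. On the $\mathcal F_a$-measurable event (7), it follows that
$$\mathbb E[Y_\ell\mid\mathcal F_a]\le e^{0.95N}.$$

*Step 4: conclusion.* Suppose that (6) holds and that some descendant is an $\ell$-rival. Since $t_\ell\le1$ and $J_a(\varphi')=J_a(\varphi)$, its term in $Y_\ell$ is at least $e^{0.97N}$. By Markov's inequality, the probability that (7) holds and $Y_\ell\ge e^{0.97N}$ is at most $e^{-0.02N}$. Adding the three exceptional probabilities and summing over the fewer than $2^b$ sets $A$ proves the proposition. ∎

#### 3. Proof of uniqueness

Fix an integer $s\ge1$. Call $\psi\in\Omega$ *good* if it has no $(m-1)$-rival that first differs from it in a block $B_a$ with $a\le m-s$. If $s\ge m$, every state of $\Omega$ is good. By Proposition 1, the joint probability over $g$ and $\psi$ of not being good is at most
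$$\sum_{1\le a\le m-s}Ce^{-c(m-1-a)}\le C'e^{-cs}.$$
Choose $s=O(\log(1/\epsilon))$ so that this is at most $\epsilon/2$. By Fubini's theorem we can fix $g$ so that the good states have measure at least $1-\epsilon/2$.

Suppose that two good states have the same image under $\Phi_0$. They have the same moduli and the same $y_j$, so each gives an $(m-1)$-candidate for the other. If they differed in a block $B_a$ with $a\le m-s$, the one with the smaller or equal value of $J_{m-1}$ would be a forbidden rival of the other. They therefore agree outside the last $s$ blocks.

Partition the good states according to the signs of the $x_j$ in the last $\min(s,m)$ blocks. This gives $L\le2^{bs}\le\epsilon^{-C}$ parts. On each part $\Phi_0$ is injective, because the remaining phases are determined successively by
$$e^{-i\varphi_j}=\frac{\mathrm{sgn}(x_j)\sqrt{|w_j|^2-y_j^2}+iy_j}{w_j}.$$

The parts are semialgebraic, hence measurable. By inner regularity they contain compact sets $S_1,\dots,S_L$ of total measure at least $1-\epsilon$. Lemma 4 applies to $\Phi_0$ on each of these finitely many sets. For small $\eta>0$, the map $\Phi_\eta$ is therefore injective on each $S_l$, with injective differential there. The same holds for the map $\psi\mapsto(\mathbf P,\mathbf Q)$ of $U_\eta$.

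Fix such an $\eta$ and apply Lemma 4 to this last map. It gives injectivity and a Lipschitz inverse on each $S_l$ for all $U$ in an open neighbourhood $\mathcal U$ of $U_\eta$. Finally, for $\epsilon=1/2$ one of the sets has measure at least $2^{-C-1}$. ∎

### Appendix B. Proof of Theorem 2

For fixed $\mathbf P$, let $J$ be the absolute Jacobian determinant of $(\varphi_1,\dots,\varphi_{d-1})\mapsto(Q_1,\dots,Q_{d-1})$, and put
$$\hat J=(2\pi)^{d-1}(d-1)!\,J .$$
The simplex has volume $1/(d-1)!$. If the bases are informationally complete with respect to $S$, the area formula for each $\mathbf P$ gives $\int_S\hat J\,d\mu\le1$. Hence
$$\mu(S_1\cup\dots\cup S_L)\le\mu\{\hat J<e^{d/4}\}+Le^{-d/4}.\tag{8}$$

Write $\langle k|U|\psi\rangle=q_ke^{i\vartheta_k}$ with $q_k\ge0$, and put $V_{kj}=e^{-i\vartheta_k}U_{kj}e^{i\varphi_j}$. Then $V$ is unitary, $Vr=q$, and
$$\partial Q_k/\partial\varphi_j=-2q_kr_j\,\mathrm{Im}\,V_{kj}.$$
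Choose real orthogonal matrices $O_r,O_q$ with first columns $r,q$. Then $V=O_q(1\oplus V')O_r^T$ with $V'\in U(d-1)$, and the $(0,0)$ cofactor of $\mathrm{Im}\,V$ is $\pm q_0r_0\det\mathrm{Im}\,V'$. Consequently
$$J=\Big(\prod_{j=0}^{d-1}r_jq_j\Big)\,\big|\det(I-V'^TV')\big| .$$

Now let $U$ and $\psi$ be independent and Haar-random. Then $(r_j^2)$ and $(q_j^2)$ are uniform on the simplex, and $V'$ is Haar-random. Represent each simplex vector by normalised independent exponential variables, whose logarithms have mean $-\gamma$. For any fixed $\delta>0$, Chernoff's bound gives, with exponentially small failure probability,
$$\log\prod_jr_jq_j\ge-d(\log d+\gamma+\delta).$$

The matrix $V'^TV'$ is distributed according to the circular orthogonal ensemble. For $s>-1$, the moment formula of Keating and Snaith [15] reads
$$\mathbb E|\det(I-V'^TV')|^s=\prod_{j=0}^{d-2}\frac{\Gamma(1+j/2)\,\Gamma(1+s+j/2)}{\Gamma(1+s/2+j/2)^2}.$$
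At $s=-1/2$ each factor is $1+O(1/(j+1))$, so the product is at most polynomial in $d$. By Markov's inequality, $|\det(I-V'^TV')|\ge e^{-\delta d}$ with exponentially small failure probability.

When both bounds hold, Stirling's formula gives
$$\log\hat J\ge d(\log2\pi-1-\gamma-2\delta)-O(\log d).$$
Here $\log2\pi-1-\gamma=0.2606\ldots>1/4$. Taking $\delta=0.001$, we obtain $\mathbb E_U\,\mu\{\hat J<e^{d/4}\}\le Ce^{-cd}$. Markov's inequality in $U$ and Eq. (8) complete the proof. ∎

### Appendix C. Proof of Theorem 3

#### 1. No other solution is a rational function of the state

Let $X\cong\mathbb{CP}^{d-1}\times\mathbb{CP}^{d-1}$ be the variety of complex rank-one $d\times d$ matrices up to scale. Let $\Pi_1,\dots,\Pi_{2d}$ be the measurement projectors, and put
$$\Psi(\rho)=[\mathrm{tr}\,\Pi_1\rho:\dots:\mathrm{tr}\,\Pi_{2d}\rho].$$
If all these coordinates vanished at $\rho=|u\rangle\langle v|$, at least $d$ of the basis vectors would be orthogonal to $u$, or at least $d$ to $v$. Condition (i) excludes this. So $\Psi$ is a morphism. It is finite, because it pulls the hyperplane bundle back to an ample bundle.

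Let $Z=\{(\rho,\rho'):\Psi(\rho)=\Psi(\rho')\}$. Its first projection to $X$ is finite. We claim that the diagonal is the only irreducible component of $Z$ that maps onto $X$ with degree one.

Since $X$ is smooth, such a component projects isomorphically. It is thus the graph of a morphism $\sigma$ with $\Psi\circ\sigma=\Psi$. This identity shows that $\sigma$ is finite of degree one, hence an automorphism of $X$. Every automorphism has the form $\rho\mapsto A\rho B$ or $\rho\mapsto A\rho^TB$, with $A,B$ invertible.

The common ratio of $\mathrm{tr}\,\Pi_k\sigma(\rho)$ to $\mathrm{tr}\,\Pi_k\rho$ is a regular function on $X$. It is therefore constant, and we may scale $A$ to make it one. Rank-one matrices span all matrices, so either $B\Pi_kA=\Pi_k$ for all $k$, or $B\Pi_kA=\Pi_k^T=\overline{\Pi_k}$ for all $k$. Summing over one basis gives $B=A^{-1}$.

In the second case every trace of a product of the projectors is real, which contradicts (ii). In the first case $A$ is diagonal in both bases. Since $U$ has no zero entry, $A$ is a scalar and $\sigma$ is the identity. This proves the claim.

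#### 2. Random circuits avoid the exceptional states

We now use a standard sieve. See Ref. [19] for general results of this kind on random walks. It needs two known facts.

* **Reduction of a cover** [16, Sec. 3.6]. Let $W\to X$ be a dominant morphism of degree at least two between geometrically irreducible varieties of dimension $D$ over a number field. There is $\lambda<1$ such that the image of $W(\mathbb F_p)$ has at most $\lambda p^D$ points, for all large primes $p$ that split completely in a suitable finite extension.
* **Strong approximation.** Clifford+T circuits realise every determinant-one unitary over $\mathbb Z[i,1/\sqrt2]$ [17]. For $d\ge3$ and distinct primes $p_1,\dots,p_l\equiv1\pmod8$, reduction at one prime ideal above each $p_k$ maps this group onto $\prod_k\mathrm{SL}_d(\mathbb F_{p_k})$ [18, Thm. 7.12]. The theorem applies because $\mathrm{SU}_d$ is simply connected and is isotropic at the place above $2$.

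Choose a number field that contains $e^{i\pi/4}$ and over which all components of $Z$ are defined. Let $\rho_M$ be the density matrix of the circuit output. If it shares its data with a Clifford+T state $\rho'\ne\rho_M$, then $(\rho_M,\rho')$ is a rational point of a component $W$ other than the diagonal. There are finitely many components, so it suffices to treat one.

Let $X_p$ be the set of rank-one matrices of trace one over $\mathbb F_p$. It has $(1+O(1/p))p^{2d-2}$ elements, and $\mathrm{SL}_d(\mathbb F_p)$ acts transitively on it by conjugation.

By the claim, either $W$ covers $X$ with degree at least two, or its image is a proper subvariety and has $O(p^{2d-3})$ points modulo $p$. In both cases there are $\lambda'<1$ and infinitely many completely split primes $p$ for which the image of $W(\mathbb F_p)$ occupies at most a fraction $\lambda'$ of $X_p$.

Take $l$ such primes. The reductions of $\rho_M$ form a Markov chain on $\prod_kX_{p_k}$. The chain is symmetric and lazy, and it is irreducible by strong approximation. It therefore converges to the uniform distribution. Thus the upper limit, as $M\to\infty$, of the probability that $\rho_M$ lifts to a rational point of $W$ is at most $\lambda'^{\,l}$. Since $l$ is arbitrary, the limit is zero.

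Finally, each minor is nonzero at some permutation matrix, and the Fourier matrix satisfies (ii). By real analyticity, (i) and (ii) hold on an open dense subset of the connected group $U(d)$. This subset meets $\mathcal U$ in a nonempty open set. Clifford+T circuits are dense up to a global phase, so one of them lies in that set. ∎
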